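# What Do Competing Suppliers Forecast? Unbiased Estimation in the Smart Grid Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the smart grid game of Le Cadre and Bedo, suppliers order power according to their forecasts of a scarce renewable production, which is then rationed proportionally. We give each supplier a private noisy reading, independent across suppliers given the weather, and ask what profit-seeking regret minimizers end up forecasting. Suppose that each reading admits a non-negative unbiased estimator of the production with bounded variance. We prove that a weighted sum of the orders then tracks the production for every weather sequence, with an error controlled by the regret and by the variance of the pooled estimator. For identical Hannan consistent suppliers and i.i.d. weather, we obtain two exact results as the horizon and then the number of suppliers grow. Firstly, this sum converges to the production if, and only if, the production is an $L^1$ limit of conditional means of non-negative estimators. Secondly, when non-negative unbiased square-integrable estimators exist, each supplier's forecast converges to the one with the least weighted variance.

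**Keywords:** Distributed Learning ; Regret ; Information Aggregation ; Unbiased Estimation

## 1 Introduction

Information about renewable production is dispersed, since each supplier monitors its own microgrid and its own sensors. Le Cadre and Bedo [12] model suppliers who compete for this production under weighted proportional allocation. They show that forecasting the production exactly is an equilibrium, and summarize this by saying that suppliers should be unbiased. They then advocate a coalition in which information is shared, while noting that regulators are wary of such agreements.

A supplier with a noisy sensor cannot be exact, and "unbiased" then has two meanings. The forecast may be the expected production given the reading, or its own expectation given the weather may be the production. The two generally differ, and only forecasts of the second kind can be averaged to remove the noise.

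The closest earlier work concerns Bayesian equilibria of large markets. Palfrey [14] gave conditions under which a large Cournot market behaves as if private information were shared, and Vives [16] showed that this generally requires constant returns to scale. Proportional allocation is a Cournot market with unit-elastic demand and linear costs, so the idea that such a market can aggregate information is theirs. Lambert et al. [11] treat general linear-normal trading environments, and Siga and Mihm [15] characterize aggregation in large auctions by a betweenness property. For Tullock contests, which have the same payoffs as our game, Aiche et al. [1] compare efforts and profits across information structures. All of these results assume a common prior and equilibrium play.

On the learning side, convergence under proportional allocation is studied for a fixed game in [3], [8], and the welfare of no-regret play in Bayesian games in [9]. From Even-Dar et al. [8] we borrow the device of adding the players' regrets and using convexity in the rivals' actions. Beygelzimer et al. [4] give an individual sequence guarantee for a prediction market, relative to its best single participant. Our benchmark is an estimator that uses the readings of all participants.

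We address two questions:

- Do the orders of suppliers who share nothing reveal the production?
- In what sense, if any, does competition make a noisy forecast unbiased?

Section 2 sets up the game and Section 3 defines unbiasedness. Section 4 contains three results which, to our knowledge, are new. Theorem 3 bounds the error of the orders when non-negative unbiased estimators with bounded variance exist. It needs no prior, no equilibrium and no large market limit. For identical suppliers and i.i.d. weather, Theorem 4 gives the exact condition for aggregation, and Theorem 7 identifies the limit forecast as the solution of a minimum variance problem. Section 5 works out examples.

We write $x_+\triangleq\max\{x;0\}$. All spaces are standard Borel and all maps are jointly measurable.

## 2 The model

### 2.1 Description of the agents

There are $n\ge2$ suppliers, with penalty coefficients $\gamma_i,\tilde\gamma_i>0$. Following [12], let

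$$\delta\triangleq\sum_j\frac1{\gamma_j\tilde\gamma_j},\qquad \beta_i\triangleq1-\frac{n-1}{\delta\gamma_i\tilde\gamma_i}.$$

Then $\sum_i\beta_i=1$. We assume that every $\beta_i$ is positive, and set $h\triangleq\sum_i\beta_i^2<1$.

As in [12, Section 4], the shortage is permanent, so each delivered unit saves supplier $i$ the penalty $\gamma_i$. Utilities are then additive across generators, and we consider a single generator, with unit price $\tilde p$. Its production $\nu=\nu(\omega)\in[a,b]$, with $a>0$, depends on the weather $\omega$. A supplier whose forecast is $f_i$ orders $q_i=\gamma_i\beta_i(1-\beta_i)f_i/\tilde p$.

We depart from [12] in two ways. Suppliers receive private readings, and forecasts may take any non-negative value rather than only the possible values of the production. Section 5 shows why the second point matters. A *rule* for supplier $i$ is a map from its set of readings $\Sigma_i$ to $[0,\infty)$.

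**Game at period $t$**

(i) Each supplier selects a rule $g_i$, possibly at random, using its past observations.

(ii) Nature selects $\omega$ in an arbitrary way.

(iii) Given $\omega$, the rules and the past, the readings $\sigma_i$ are drawn independently from laws $P_i(\cdot\mid\omega)$.

(iv) Supplier $i$ forecasts $f_i=g_i(\sigma_i)$, places its order and receives its share of $\nu$.

Forecasts are assumed to be integrable. The suppliers need not know the laws $P_i$.

### 2.2 Utilities and order index

After division by $\gamma_i$, the terms of [12, Equation (15)] that concern this generator are

$$u_i(f)=\nu\,\frac{\beta_if_i}{\sum_j\beta_jf_j}-\beta_i(1-\beta_i)f_i. \tag{1}$$

If all the forecasts vanish, the fraction is taken to be $\beta_i$. We define the *order index*

$$F\triangleq\frac1{1-h}\sum_i\beta_i(1-\beta_i)f_i=\frac{\tilde p}{1-h}\sum_i\frac{q_i}{\gamma_i}.$$

It is a weighted mean of the forecasts, and it can be read off the orders before the production is known. Note that $\sum_iu_i=\nu-(1-h)F$.

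## 3 Complete information and unbiased rules

Suppose that $\nu$ is known and that all the rivals of supplier $i$ forecast $\nu$. The derivative of (1) in $f_i$ is

$$\beta_i(1-\beta_i)\Big[\frac{\nu^2}{(\beta_if_i+(1-\beta_i)\nu)^2}-1\Big].$$

The best reply is therefore $f_i=\nu$, as in [12, Lemma 1]. The extension to noisy readings will involve the following notion.

**Definition 1.** *For a rule $\phi$, let $m_\phi(\omega)$ and $v_\phi(\omega)$ be the mean and the variance of $\phi(\sigma_i)$ given $\omega$. The rule is unbiased if $m_\phi=\nu$.*

Rules are non-negative by definition, because orders are.

## 4 Distributed learning game

### 4.1 Regret and a basic inequality

Let $\langle Y\rangle\triangleq\frac1T\sum_{t=1}^T\mathbb E[Y(t)]$. This is the expectation of $Y$ at a uniformly drawn period. The regret of supplier $i$ against a rule $\phi$ is

$$r_i(\phi)\triangleq\big\langle u_i(\phi(\sigma_i),f_{-i})-u_i(f)\big\rangle .$$

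The play is *Hannan consistent* if $\limsup_{T\to\infty}r_i(\phi)\le0$ for every $i$ and every bounded rule $\phi$. By Markov's inequality,

$$r_i(\phi)\le r_i(\min\{\phi;L\})+b\langle\phi(\sigma_i)\rangle/L .$$

The property thus extends to every rule for which $\langle\phi(\sigma_i)\rangle$ stays bounded.

Standard algorithms produce such play [2], [5]. If $\Sigma_i$ is finite, the supplier can run one bandit algorithm per reading, on a grid of forecasts that is slowly refined and extended. Indeed, rounding a forecast up by $\eta$ costs at most $\eta$. With i.i.d. weather and a general $\Sigma_i$, it can do the same on the cells of slowly refined finite partitions. Under i.i.d. weather, the repetition of a Bayesian Nash equilibrium is also Hannan consistent.

**Lemma 2.** *Let $\phi_1,\dots,\phi_n$ be rules with the same conditional mean $m(\omega)>0$. Set*

$$\rho\triangleq\frac1m\sum_i\beta_i^2v_{\phi_i},\qquad W\triangleq(1-h)F+hm+\rho,\qquad r\triangleq\sum_ir_i(\phi_i).$$

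*If $\langle m\rangle$ and $\langle\rho\rangle$ are finite, then for any strategies of the suppliers and of Nature,*

$$\Big\langle (W-m)\Big(1-\frac\nu W\Big)\Big\rangle\le\langle\rho\rangle+r. \tag{2}$$

*Proof of Lemma 2.* Put

$$y_i=\beta_i\phi_i(\sigma_i),\qquad Y_i=\sum_{j\ne i}\beta_jf_j,\qquad W_i=\beta_i\Big(m+\frac{v_{\phi_i}}m\Big)+Y_i .$$

Given $\omega$, the variables $y_i$ and $Y_i$ are independent. Hence $\mathbb E[y_i\mid\omega,Y_i]=\beta_im$ and $\mathbb E[y_i(y_i+Y_i)\mid\omega,Y_i]=\beta_imW_i$. The Cauchy–Schwarz inequality gives

$$\mathbb E\Big[\frac{y_i}{y_i+Y_i}\,\Big|\,\omega,Y_i\Big]\ge\frac{\beta_im}{W_i}.$$

Here $0/0$ is read as $0$, which can only underestimate the share.

Since $\sum_i\beta_iY_i=(1-h)F$, we have $\sum_i\beta_iW_i=W$. By convexity, $\sum_i\beta_i/W_i\ge1/W$. Adding the regrets, we obtain

$$r\ge\Big\langle\frac{\nu m}W-(1-h)m-\nu+(1-h)F\Big\rangle=\Big\langle\frac{\nu m}{W}-m-\nu+W-\rho\Big\rangle,$$

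which is (2). □

The proof applies unchanged to any finite weighted average of periods.

### 4.2 Accuracy of the orders for arbitrary weather

**Theorem 3.** *Suppose that each supplier has an unbiased rule $\phi_i$ with variance at most $\bar v$. Let*

$$\rho=\frac1\nu\operatorname{Var}\Big(\sum_i\beta_i\phi_i(\sigma_i)\,\Big|\,\omega\Big),\qquad\varepsilon=\langle\rho\rangle+\sum_ir_i(\phi_i),$$

*and $W=\nu+(1-h)(F-\nu)+\rho$. For every $T$ and any strategies of the suppliers and of Nature,*

$$\Big\langle\frac{(W-\nu)^2}{W}\Big\rangle\le\varepsilon,\qquad(1-h)\big\langle|F-\nu|\big\rangle\le\sqrt{\langle\nu\rangle\varepsilon}+\varepsilon+\langle\rho\rangle. \tag{3}$$

*In particular, Hannan consistent play satisfies*

$$\limsup_{T\to\infty}\big\langle|F-\nu|\big\rangle\le\frac{\sqrt{bh\bar v/a}+2h\bar v/a}{1-h}.$$

*Proof of Theorem 3.* The first inequality is (2) with $m=\nu$. Let $d=\langle|W-\nu|\rangle$. By the Cauchy–Schwarz inequality, $d^2\le\langle W\rangle\varepsilon\le(\langle\nu\rangle+d)\varepsilon$. Hence $d\le\sqrt{\langle\nu\rangle\varepsilon}+\varepsilon$. The second inequality follows from $(1-h)|F-\nu|\le|W-\nu|+\rho$, and the last one from $\rho\le h\bar v/a$. □

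With equal weights, $h=1/n$ and the error is $O(n^{-1/2})$. The benchmark $\sum_i\beta_i\phi_i(\sigma_i)$ is an estimator that a coalition could form by calibrating every sensor and pooling the readings. Yet the suppliers need not know the rules $\phi_i$, let alone use them. It is enough that these rules exist.

### 4.3 When is collaboration needed?

For the rest of Section 4 we make the following assumption.

**Assumption (S).** All the $\beta_i$ equal $1/n$. All the sensors have the same set $\Sigma$ and the same law $P$. At each period, $\omega$ is drawn from a law $\mu$, independently of the past and of the current rules. Neither $P$ nor $\mu$ depends on $n$.

Identities between functions of $\omega$, or of a reading, are now understood almost surely. Let $c\triangleq1-1/n$ and $r(\phi)\triangleq\sum_ir_i(\phi)$. The *mean rule* is defined, for each fixed $\sigma\in\Sigma$, by $\bar g(\sigma)\triangleq\frac1n\sum_i\langle g_i(\sigma)\rangle$. The current weather and readings are independent of the rules, so at a randomly drawn period

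$$\mathbb E[F\mid\omega]=m_{\bar g}(\omega). \tag{4}$$

We introduce

$$\mathcal C\triangleq\{m_\phi:\phi\text{ is an integrable rule}\},\qquad\Delta\triangleq\inf_{m\in\mathcal C}\mathbb E|m-\nu|,$$

and the divergence $D(\nu,w)\triangleq w-\nu-\nu\ln(w/\nu)$.

**Theorem 4.** *Assume (S). Any strategies satisfy $\langle|F-\nu|\rangle\ge\Delta$. Conversely, if $\Delta=0$ and the play is Hannan consistent for each $n$, then*

$$\lim_{n\to\infty}\limsup_{T\to\infty}\big\langle|F-\nu|\big\rangle=0 .$$

*Proof of Theorem 4.* The first claim follows from (4) and Jensen's inequality.

Suppose that $\Delta=0$, and fix $\eta\in(0,b)$. By truncating a nearly unbiased rule and adding $\eta$ to it, we obtain a bounded rule $\phi\ge\eta$ whose mean $m$ satisfies $\mathbb E|m-\nu|\le2\eta$. We have $D(\nu,m)\le m-\nu$ if $m\ge\nu$, and $D(\nu,m)\le(\nu-m)\ln(b/\eta)$ otherwise. Thus

$$\mathbb E D(\nu,m)\le e_\eta\triangleq2\eta\big(1+\ln(b/\eta)\big).$$

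Apply Lemma 2 with every $\phi_i=\phi$, so that $\rho\le\sup\phi/n$. The function $D(\nu,\cdot)$ is convex, with derivative $1-\nu/w$. It dominates $(\sqrt w-\sqrt\nu)^2$, because $\ln x\le x-1$. Therefore

$$\big\langle(\sqrt W-\sqrt\nu)^2\big\rangle\le\langle D(\nu,W)\rangle\le e_\eta+\frac{\sup\phi}n+r(\phi).$$

Moreover,

$$|W-\nu|\le2\sqrt b\,|\sqrt W-\sqrt\nu|+(\sqrt W-\sqrt\nu)^2,\qquad c(F-\nu)=W-\nu-\frac{m-\nu}n-\rho.$$

It follows that $\limsup_n\limsup_T\langle|F-\nu|\rangle\le2\sqrt{be_\eta}+e_\eta$. We conclude by letting $\eta\to0$. □

Thus, whenever some ordering behavior can make the index accurate, every Hannan consistent behavior does. When non-negativity is the only obstacle, there is a remedy that involves no sharing of information.

**Corollary 5.** *Assume (S), with $\Sigma$ finite. Suppose that a firm quantity $\theta\ge0$ is rationed together with $\nu$, that the shortage persists, and that the play is Hannan consistent. Then $F-\theta$ converges to $\nu$, in the sense of Theorem 4, if and only if some map $\phi:\Sigma\to[-\theta,\infty)$ satisfies $\mathbb E[\phi(\sigma)\mid\omega]=\nu$.*

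*Proof of Corollary 5.* The cone $\mathcal C$ is finitely generated, hence closed. Theorem 4, applied to the production $\nu+\theta$, gives the condition $\nu+\theta\in\mathcal C$. It remains to subtract $\theta$ from the rule. □

### 4.4 The limit forecast

We first show that, for fixed $n$, the suppliers come to use a common rule.

**Lemma 6.** *Assume (S) and Hannan consistent play, and let $T_k\to\infty$. There are averages $\langle\cdot\rangle_k$, each a finite convex combination of the averages with horizons $T_j$, $j\ge k$, whose mean rules $\bar g_k$ satisfy $\langle|f_i-\bar g_k(\sigma_i)|\rangle_k\to0$ for every $i$.*

*Proof of Lemma 6.* See Appendix A.

Many rules may have the same conditional mean, and they all give the same index in the limit. Our main result determines which of them competition selects.

**Theorem 7.** *Assume (S), and let the play be Hannan consistent for each $n$. Suppose that one of the following holds.*

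*(a) Some square-integrable rule is unbiased. In this case set $m^*=\nu$.*

*(b) $\Sigma$ is finite and $P(\sigma\mid\omega)\ge\kappa>0$ for all $\sigma,\omega$. In this case let $m^*$ be the minimizer of $\mathbb ED(\nu,m)$ over $\mathcal C$.*

*Among the rules with conditional mean $m^*$, a unique rule $\phi^*$ minimizes the weighted variance*

$$\Gamma(\phi)\triangleq\mathbb E\Big[\frac{\nu\,v_\phi}{(m^*)^2}\Big].$$

*Every supplier's forecast converges to it:*

$$\lim_{n\to\infty}\limsup_{T\to\infty}\max_i\big\langle|f_i-\phi^*(\sigma_i)|\big\rangle=0. \tag{5}$$

*Furthermore, $\limsup_T\langle|F-m^*|\rangle=O(n^{-1/2})$. Finally, let $W$ be built from $\phi^*$ as in Lemma 2, and set*

$$Q\triangleq\Big\langle\frac\nu{m^*}\,\frac{(W-m^*)^2}W\Big\rangle.$$

*Then $\liminf_TnQ$ and $\limsup_TnQ$ both tend to $\Gamma(\phi^*)$ as $n\to\infty$.*

*Proof of Theorem 7.* See Appendix B.

In case (a), suppliers who only seek profit end up solving a classical statistical problem: they minimize $\mathbb E[v_\phi/\nu]$ over non-negative unbiased estimators. If one of these has the least variance for almost every $\omega$, it is the limit forecast. Since $n\langle\rho\rangle=\Gamma(\phi^*)$ in this case, the theorem also shows that the coefficient $1$ of $\langle\rho\rangle$ in the first inequality of (3) cannot be lowered.

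Case (b) describes the outcome when aggregation may fail. The logarithmic program defining $m^*$ is of the kind introduced by Eisenberg and Gale for pari-mutuel betting [7].

## 5 Illustrations

In these examples the suppliers are identical and $\omega=\nu$.

**Binary sensors.** Let $\nu$ be i.i.d. and uniform on $\{1,2\}$, the endpoints of the range simulated in [12]. Each sensor reports "low" or "high", and is correct with probability $p\in(1/2,1)$. The only real-valued unbiased estimator is

$$\phi(\text{low})=\frac{3p-2}{2p-1},\qquad\phi(\text{high})=\frac{3p-1}{2p-1}.$$

The index therefore converges to the production if, and only if, $p\ge2/3$. A large coalition would recover the production by majority vote for every $p>1/2$.

For $p<2/3$ the limit rule is $(0,3)$. To check this, let $z=p/(1-p)\in(1,2)$. At $(0,3)$, the partial derivative of $\mathbb ED(\nu,m_\phi)$ is zero for the high reading and $(z-1)(2-z)/(6z)>0$ for the low one.

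| $p$ | Posterior means | Limit forecasts | Limit index for $\nu=1,\,2$ |
|---|---|---|---|
| $3/4$ | $1.25,\ 1.75$ | $0.5,\ 2.5$ | $1,\ 2$ |
| $3/5$ | $1.4,\ 1.6$ | $0,\ 3$ | $1.2,\ 1.8$ |

By Corollary 5, the smallest firm quantity that restores aggregation for $p<2/3$ is $(2-3p)/(2p-1)$.

The limit forecasts lie outside the range of the production, and this is necessary. A rule with values in $[1,2]$ has $m_\phi(2)-m_\phi(1)\le2p-1<1$. Requiring forecasts to be possible productions would therefore prevent aggregation.

**Multiplicative noise.** Let $\nu$ be i.i.d. with a density. Each supplier observes $l$ values $\nu\exp(\tau\xi_j-\tau^2/2)$, where the $\xi_j$ are independent standard normal variables. Each value is unbiased, and so is their arithmetic mean. Their geometric mean $G$ is a complete sufficient statistic. By Theorem 7 and the Lehmann–Scheffé theorem [13], the limit forecast is

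$$\phi^*=G\exp\Big(\frac{(l-1)\tau^2}{2l}\Big),$$

whatever the density of $\nu$.

**Counting sensors.** If $\sigma_i$ is Poisson with mean $\lambda\nu$, the rule $\sigma_i/\lambda$ gives $\rho=1/(n\lambda)$. This equals the risk $\mathbb E[(\hat\nu-\nu)^2/\nu]$ of the efficient unbiased estimator $\hat\nu$ computed from all $n$ readings. Up to the regret, Theorem 3 bounds $\langle(W-\nu)^2/W\rangle$ by the same number, for every weather sequence.

**Additive noise.** Non-negativity is known to be a severe constraint on unbiased estimation [10]. Here it rules out exact aggregation for the most familiar sensor, however precise.

**Proposition 8.** *Assume (S). Let $\nu$ have a positive density on $[a,b]$, with $a<b$, and let $\sigma=\nu+\tau\xi$, where $\xi$ is an independent standard normal variable. Then $\Delta>0$ for every $\tau>0$.*

*Proof of Proposition 8.* See Appendix C.

## 6 Conclusion

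The principle of [12] that suppliers should be unbiased survives noise, in the frequentist sense. When non-negative unbiased estimators with bounded variance exist, regret minimization makes the order index accurate for arbitrary weather, without any communication. With many identical suppliers and i.i.d. weather, it also leads each of them to the unbiased estimator with the least weighted variance. In that setting, the index fails to recover the production exactly when $\Delta>0$.

Two questions remain open. Which rules are selected when the sensors differ across suppliers? And how must the horizon grow with $n$ for (5) to be visible?

## Appendix

### Appendix A: Proof of Lemma 6

Let $r_k$ denote the total regret under $\langle\cdot\rangle_k$. Put $s(y,Y)=y/(y+Y)$, with $s(0,0)=1/n$. This function is non-decreasing in $y$.

*Step 1: choice of the averages.* The regret against the zero rule is at least $c\,\mathbb E\bar g-b$, so the mean rules are bounded in $L^1$. Every sequence of non-negative random variables has convex combinations of its tails that converge almost surely in $[0,\infty]$ [6, Lemma A1.1]. We can therefore choose the averages so that $\bar g_k\to g$ almost surely.

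By Fatou's lemma, $\mathbb Eg\le\liminf_k\mathbb E\bar g_k<\infty$. Since regret is linear in the average, $\limsup_kr_k(\phi)\le0$ for each fixed integrable rule $\phi$.

*Step 2: regret against the mean rule.* Let $\pi$ be an independent uniform permutation of the suppliers. Set

$$y=\bar g_k(\sigma_1),\qquad Y=\sum_{j\ge2}g_{\pi(j)}(\sigma_j),\qquad\bar Y=\sum_{j\ge2}\bar g_k(\sigma_j).$$

Given the weather and all the readings, $Y$ has mean $\bar Y$. Let $e_k$ be the mean of $|Y-\bar Y|$ under the same conditioning. It depends only on $\sigma_2,\dots,\sigma_n$, and $e_k\le2\bar Y$.

The ordering costs cancel in $r_k(\bar g_k)$. The readings are exchangeable given $\omega$, so $n\mathbb E[\nu s(y,\bar Y)]=\mathbb E\nu$ and

$$r_k(\bar g_k)=n\big\langle\nu\,[s(y,Y)-s(y,\bar Y)]\big\rangle_k .$$

Where $y=0$, the bracket is almost surely non-negative, since $\bar Y=0$ forces $Y=0$. Where $y>0$, it equals

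$$-\frac{y(Y-\bar Y)}{(y+\bar Y)^2}+\frac{y(Y-\bar Y)^2}{(y+Y)(y+\bar Y)^2}.$$

The first term has conditional mean zero. Applying the conditional Cauchy–Schwarz inequality to the second, we obtain

$$r_k(\bar g_k)\ge na\,\mathbb E\Big[\frac{y\,e_k^2}{(y+\bar Y)^3}\mathbf 1_{y>0}\Big]\ge0. \tag{6}$$

*Step 3: this regret vanishes.* For $\eta>0$, the monotonicity of $s$ gives

$$r_k(g+\eta)\ge r_k(\bar g_k)-nb\,\mathbb P(\bar g_k>g+\eta)+c\,(\mathbb E\bar g_k-\mathbb Eg-\eta).$$

Letting $k\to\infty$ and then $\eta\to0$, we find

$$\limsup_k\big[r_k(\bar g_k)+c(\mathbb E\bar g_k-\mathbb Eg)\big]\le0.$$

Both terms have a non-negative lower limit, so both tend to zero. By Scheffé's lemma, $\bar g_k\to g$ in $L^1$.

*Step 4: $\mathbb Ee_k\to0$.* On the event $\{g(\sigma_1)>0\}$, the factor $y/(y+\bar Y)^3$ has a positive almost sure limit. By (6), $e_k\to0$ in probability on this event. Since $e_k$ is independent of $\sigma_1$ given $\omega$, the same holds on $\{m_g(\omega)>0\}$. On $\{m_g(\omega)=0\}$ we have $e_k\le2\bar Y\to0$ almost surely. The variables $\bar Y$ converge in $L^1$, so the $e_k$ are uniformly integrable, and $\mathbb Ee_k\to0$.

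*Step 5: individual forecasts.* Put $d_j=f_j-\bar g_k(\sigma_j)$ and $S_i=\sum_{j\ne i}d_j$. We have $\mathbb Ee_k=\frac1n\sum_i\langle|S_i|\rangle_k$, so each $S_i$ tends to zero in mean.

Let $\mathcal G$ be the σ-field generated by $\omega$ and the rules, and let $\bar d_j=\mathbb E[d_j\mid\mathcal G]$. For each $i$, the sum $\sum_{j\ne i}\bar d_j=\mathbb E[S_i\mid\mathcal G]$ tends to zero in mean. This linear system is invertible for $n\ge2$, so each $\bar d_j$ does too. Finally, the $d_j$ are independent given $\mathcal G$. Hence, for $i\ne j$,

$$d_j-\bar d_j=\mathbb E[S_i\mid\mathcal G,\sigma_j]-\mathbb E[S_i\mid\mathcal G],$$

which also tends to zero in mean. □

### Appendix B: Proof of Theorem 7

Write $m=m^*$. The constants below do not depend on $n$ or on the average.

*Step 1: the objects $m$ and $\phi^*$.* In both cases, $m$ is bounded above and away from zero, it is the mean of a square-integrable rule, and

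$$\mathbb E\big[(m'-m)(1-\nu/m)\big]\ge0\qquad\text{for all }m'\in\mathcal C. \tag{7}$$

This is immediate in case (a). In case (b), we have $\kappa\sum_\sigma\phi(\sigma)\le m_\phi\le\sum_\sigma\phi(\sigma)$. So $\mathbb ED(\nu,m_\phi)$ is continuous for $\phi\ne0$, and it tends to infinity as $\sum_\sigma\phi(\sigma)$ tends to $0$ or to $\infty$. A minimizer therefore exists. Its mean is unique by strict convexity, and (7) is the first-order condition.

The Hilbert norm $\|\phi\|^2\triangleq\mathbb E[\nu\phi(\sigma)^2/m^2]$ is equivalent to the $L^2$ norm. The square-integrable rules with mean $m$ form a non-empty closed convex set, on which $\|\phi\|^2=\Gamma(\phi)+\mathbb E\nu$. Its unique element of least norm is $\phi^*$. Put $\Gamma^*=\Gamma(\phi^*)$.

*Step 2: upper bound on $Q$.* Here $\rho=v_{\phi^*}/(nm)$ and $W-m=c(F-m)+\rho$. We have the identity

$$(W-m)\Big(1-\frac\nu W\Big)=(W-m)\Big(1-\frac\nu m\Big)+\frac\nu m\frac{(W-m)^2}W.$$

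By (4) and (7), $\langle(F-m)(1-\nu/m)\rangle\ge0$. Lemma 2 then yields

$$Q\le\Big\langle\frac{\rho\nu}m\Big\rangle+r(\phi^*)=\frac{\Gamma^*}n+r(\phi^*). \tag{8}$$

For each $n$, consider any finite weighted average of periods such that

$$r(\phi^*)\le n^{-2}. \tag{9}$$

All sufficiently long horizons qualify. Since $\nu/m$ is bounded away from zero, the Cauchy–Schwarz argument of Theorem 3, followed by (4), gives

$$\langle|W-m|\rangle+\langle|F-m|\rangle+\mathbb E|m_{\bar g}-m|=O(n^{-1/2}). \tag{10}$$

This proves the claim about $F$. In Steps 3 and 4 we show that, along any such sequence of averages, $\bar g\to\phi^*$ in $L^1$ and $nQ\to\Gamma^*$.

*Step 3: lower bound on $Q$.* Let $L=n^{1/5}$, $\tilde g=\min\{\bar g;L\}$ and $e=(\bar g-L)_+$. Put

$$\psi_i=\tilde g(\sigma_i)-m_{\tilde g}(\omega),\qquad\Psi=\frac1n\sum_i\psi_i .$$

Expanding a square shows that

$$\frac{(W-m)^2}W\ge\frac{2\Psi(W-m)}m-\frac{\Psi^2W}{m^2}. \tag{11}$$

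Given $\omega$ and the rules, the pairs $(\psi_i,f_i)$ are independent, and each $\psi_i$ is centered, with variance $v_{\tilde g}$. Only the diagonal terms of $\Psi F$ contribute to its mean. Since $\tilde g=L$ wherever $e>0$, we get

$$n\mathbb E[\Psi(W-m)\mid\omega]=c\operatorname{Cov}(\tilde g,\bar g\mid\omega)=c\big[v_{\tilde g}+(L-m_{\tilde g})m_e\big].$$

In $\Psi^2F$, the terms $\psi_i\psi_{i'}f_j$ with $i\ne i'$ have mean zero. Using $|\psi_i|\le L$, we get

$$\begin{aligned}n\mathbb E[\Psi^2W\mid\omega]&\le v_{\tilde g}\,\mathbb E[W\mid\omega]+\frac{L^2m_{\bar g}}n\\&\le v_{\tilde g}\,m+L^2\Big(\mathbb E\big[|W-m|\,\big|\,\omega\big]+\frac{m_{\bar g}}n\Big).\end{aligned}$$

By (10), the last term has expectation $O(n^{-1/10})$. Multiply (11) by $n\nu/m$ and take expectations. Together with (8) and (9), this gives

$$\Gamma^*+\frac1n\ge nQ\ge(2c-1)\Gamma(\tilde g)+2c\,\mathbb E\Big[\frac\nu{m^2}(L-m_{\tilde g})m_e\Big]-o(1). \tag{12}$$

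The first two terms on the right are non-negative.

*Step 4: convergence of the mean rule.* We first show that $\mathbb Em_e\to0$. On $\{m_{\bar g}\le L/2\}$ we have $L-m_{\tilde g}\ge L/2$. By (12), this event contributes $O(1/L)$ to $\mathbb Em_e$. On its complement, $m_e\le m_{\bar g}\le2|m_{\bar g}-m|$ as soon as $L\ge4\sup m$, and (10) applies. Consequently $\bar g-\tilde g\to0$ and $m_{\tilde g}\to m$ in $L^1$.

Next, $m_{\tilde g}\le m+d$, where $d=\min\{L;|m_{\bar g}-m|\}$. By (10), $\mathbb Ed^2\le L\,\mathbb E|m_{\bar g}-m|\to0$. Using (12) again,

$$\|\tilde g\|^2=\Gamma(\tilde g)+\mathbb E\big[\nu m_{\tilde g}^2/m^2\big]\le\Gamma^*+\mathbb E\nu+o(1)=\|\phi^*\|^2+o(1).$$

The sequence $\tilde g$ is thus bounded in $L^2$. The map $\phi\mapsto m_\phi$ is linear and continuous, so every weak limit point is a non-negative function with mean $m$ and norm at most $\|\phi^*\|$. It must equal $\phi^*$.

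Weak convergence and the bound on the norms imply that $\tilde g\to\phi^*$ in $L^2$. Hence $\bar g\to\phi^*$ in $L^1$ and $\Gamma(\tilde g)\to\Gamma^*$, and (12) gives $nQ\to\Gamma^*$. The horizons were arbitrary subject to (9), so the claim about $Q$ follows.

*Step 5: proof of (5).* Suppose that (5) fails. Then there is an $\eta>0$ such that, for infinitely many $n$, some supplier $i$ has $\langle|f_i-\phi^*(\sigma_i)|\rangle>\eta$ along a sequence of horizons tending to infinity. This inequality is preserved by convex combinations. By Lemma 6, for each of these $n$ we can choose an average for which it holds, (9) holds, and $\langle|f_i-\bar g(\sigma_i)|\rangle\le1/n$. Then $\mathbb E|\bar g-\phi^*|\ge\eta-1/n$, which contradicts Step 4. □

### Appendix C: Proof of Proposition 8

We use the classical positivity property of Laplace transforms of positive measures [17]. After a change of units, $\tau=1$. For any rule $\phi$,

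$$e^{x^2/2}m_\phi(x)=\mathbb E[\phi(\xi)e^{x\xi}],\qquad\text{while}\qquad xe^{x^2/2}=\mathbb E[\xi e^{x\xi}].$$

Suppose that $\Delta=0$. Then there are rules $\phi_k$ such that $m_{\phi_k}(x)\to x$ for almost every $x\in(a,b)$.

Let $R(s)=\sum_{j=1}^lc_je^{x_js}$, with real $c_j$ and $x_j\in(a/2,b/2)$. For almost every $(x_1,\dots,x_l)$, all the sums $x_j+x_{j'}$ are points of convergence. For these tuples,

$$\mathbb E[\xi R(\xi)^2]=\lim_k\mathbb E[\phi_k(\xi)R(\xi)^2]\ge0 .$$

By continuity, $\mathbb E[\xi R(\xi)^2]\ge0$ for every tuple.

The functions $R$ are dense in $L^2(|s|e^{-s^2/2}ds)$. Indeed, if $w$ is orthogonal to all of them, then $z\mapsto\int w(s)e^{zs}|s|e^{-s^2/2}ds$ is entire and vanishes on an interval. It therefore vanishes on the imaginary axis, and $w=0$ by uniqueness of the Fourier transform.

Letting $R$ tend to $\mathbf 1_{s<0}$ in this space gives $\mathbb E[\xi\mathbf 1_{\xi<0}]\ge0$, which is false. □
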